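# Path-Guided Particle-based Sampling without Exponential Error Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Path-guided particle-based sampling (PGPS) moves particles along a prescribed density path by Euler steps of a learned vector field. Fan et al. (2024) bound its Wasserstein error by $O(\delta)+O(\sqrt h)$, where $\delta$ is the field error and $h$ is the step size. Both constants are exponential in the Lipschitz constant $K_1$ of the field, and the known first-order bounds for general flows keep this exponential. We remove it for smooth paths, including the Log-weighted Shrinkage paths of PGPS. If the two endpoints satisfy Poincaré inequalities, the error is bounded linearly by the root training loss plus $h(\sqrt d\,K_1^2+\Lambda)$, where $\Lambda$ measures the smoothness of the path. The field needs no regularity in time and no second derivatives. We prove that the coefficient $\sqrt d\,K_1^2$ is optimal, even for the constant Gaussian path. We also show that implicit midpoint steps give order $h^2$ for the same merely Lipschitz fields.

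## 1. Introduction

PGPS (Fan et al., 2024) samples a density $p_1$ on $\mathbb R^d$ that is known only up to normalization. It joins $p_1$ to a simple density $p_0$ by an explicit path $(p_t)$, trains a field $\phi_t^\theta$ on the residual of the continuity equation, and takes $n=1/h$ Euler steps. Let $q_h$ denote the law of the output.

Theorem 4.2 of Fan et al. assumes that $\phi_t^\theta$ and an exact field $\phi_t$ are $K_1$-Lipschitz in space, and that $\phi^\theta$ is $K_2$-Lipschitz in time and bounded by $K_3$. It states that

$$
W_2(q_h,p_1)\le \delta\, e^{1/2+K_1}+\sqrt h\,\sqrt{\frac{C\,(e^{1+K_1^2}-1)}{1+K_1^2}}, \tag{1}
$$

where $\delta$ is the $L^2$ distance between the two fields and $C$ is a polynomial in $K_1,K_2,K_3$. The classical Euler estimate improves the second term to $O(h(K_2+K_1K_3)e^{K_1})$. Even that bound asks for exponentially many steps and exponentially accurate training.

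We use a feature of PGPS that these estimates ignore: the user designs the path, so it is smooth even when the learned field is not. We make three contributions.

1. **A bound without the exponential** (Theorem 4.2). Let $\varepsilon$ be the time average of the root population loss, and let $\sigma_0^2,\sigma_1^2$ be the Poincaré constants of $p_0,p_1$. Then
$$
W_2(q_h,p_1)\le 40(\sigma_0+\sigma_1+K_3)\Big[\varepsilon+h\big(2\sqrt d\,K_1^2+\Lambda\big)\Big] \tag{2}
$$
whenever the bracket is at most $1/25$. The theorem also has a version in terms of $\delta$ and a version for targets with no Poincaré inequality.

2. **A matching lower bound** (Theorem 4.3). For $K_1\gtrsim\ln^2d$, there are bounded fields that preserve the standard Gaussian and whose Euler error is of order $h\sqrt d\,K_1^2$ as $h\to0$.

3. **Second order for Lipschitz fields** (Theorem 4.4). With implicit midpoint steps, the discretization term in (2) becomes $h^2$ times a polynomial constant.

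## 2. Background

We identify densities with their measures and write $T_\#\mu$ for a push-forward. The Hellinger distance is $H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_{L^2(dx)}$. It satisfies $\mathrm{TV}\le H\le\sqrt{\mathrm{KL}}$. Both $H$ and $\chi^2$ are unchanged when one bi-Lipschitz bijection is applied to both arguments.

The Poincaré constant of $\nu$ is the least $\sigma^2\in(0,\infty]$ such that $\operatorname{Var}_\nu f\le\sigma^2\,\mathbb E_\nu|\nabla f|^2$ for all Lipschitz $f$. We use two transport inequalities:

$$
W_2^2(\mu,\nu)\le2\sigma^2\chi^2(\mu\,|\,\nu),\qquad
W_2^2(\mu,\nu)\le2\int|x-x_0|^2\,d|\mu-\nu|\quad(x_0\in\mathbb R^d). \tag{3}
$$

The first is due to Liu (2020). The second is Theorem 6.15 of Villani (2009).

### 2.1 Motivation of the Analysis

Under the hypotheses of (1) alone, the exponential is unavoidable. Take $d=1$ and $\phi_t(x)=\phi_t^\theta(x)=t+\sin(K(x-t^2/2))$. The trajectory from $0$ is $t^2/2$, and the Euler error satisfies

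$$e_{k+1}=e_k+h\sin(Ke_k)+h^2/2 .$$

Hence $e_n/h\to(e^K-1)/(2K)$. For $p_0=\mathcal N(0,\sigma^2)$, the Wasserstein error tends to $e_n$ as $\sigma\to0$. Any polynomial bound must therefore use information about the path.

When the path is smooth, we can compare densities instead of trajectories. Later steps do not amplify a Hellinger error. Two difficulties remain. The first is to bound the error of one step sharply without differentiating the Jacobian of the field. The second is to return to $W_2$ without losing a square root.

### 2.2 Related Works

**Wasserstein bounds.** The $\delta$ term of (1) comes from Albergo and Vanden-Eijnden (2023). Recent first-order Euler bounds for general learned flows retain an exponential factor; see Hao and Ji (2026, Proposition 5.4) and arXiv:2612.19301 (Appendix F.1). Stéphanovitch (2026) obtains $\tilde O(\sqrt d/n)$ for Gaussian interpolations of weakly log-concave targets. He does so by bounding the Grönwall exponent of those particular fields. We allow that exponent to be arbitrarily large.

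**Total variation bounds.** Chen et al. (2023) avoid the exponential for diffusion models by adding stochastic corrector steps. For deterministic samplers, Li et al. (2024) prove the rate $\tilde O(d/n)$ for the probability flow ODE. Zhou et al. (2026) prove a polynomial first-order bound for the exact field of a linear interpolation. We borrow from the last two works the pulled-back density ratio and the summation of one-step errors. Their estimates use the conditional-expectation form of the field, which a PGPS field does not have.

**Residual losses.** The continuity residual is also the training loss of Máté and Fleuret (2023), Tian et al. (2024), and Chen and Liu (2026). Albergo and Vanden-Eijnden (2025, Proposition 5) bound KL by the square root of this loss in continuous time, with the loss taken under the sampler's own law.

**Euler error of laws.** For smooth fields, Obzherin and Khrulkov (2026) identify the leading density error as the weighted divergence of the acceleration; see also Liu et al. (2026). Lemma A.4 is a form of that expansion. One stage of our lower bound adapts the scale-by-scale idea of optimal mixing flows (Yao and Zlatoš, 2017; Alberti et al., 2019).

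We know of no earlier first-order $W_2$ bound with polynomial dependence on $K_1$ for general smooth paths and Lipschitz fields, nor of a matching lower bound.

## 3. Path-Guided Sampling

Let $t_k=kh$. The sampler draws $X_0\sim p_0$ and sets

$$
X_{k+1}=X_k+h\,\phi^\theta_{t_k}(X_k),\qquad 0\le k<n,\qquad q_h=\operatorname{Law}(X_n). \tag{4}
$$

Write $p_t=\hat p_t/Z_t$ and $\ell(t,x)=\ln p_t(x)$. The residual and the loss of a Lipschitz field $u$ are

$$
r_t[u]=\partial_t\ell+u\cdot\nabla\ell+\nabla\cdot u,\qquad L_t(u)=\mathbb E_{p_t}\,r_t[u]^2 .
$$

Since $\partial_t\ell=\partial_t\ln\hat p_t-\mathbb E_{p_t}\partial_t\ln\hat p_t$, this is the PGPS loss with infinitely many particles from $p_t$, as in Proposition 4.4 of Fan et al. We call a field *exact* if its loss vanishes at all times.

### 3.1 Regularity of the Path

**Assumption 3.1.** The function $\ell$ is $C^4$ on $[0,1]\times\mathbb R^d$. Uniformly in $t$, it and its derivatives up to order four grow at most polynomially in $x$, and $p_t(x)$ decays at least exponentially in $|x|$.

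This assumption serves to justify differentiation under the integral. The bounds depend only on the following averages. For Lipschitz fields $u=(u_0,\dots,u_{n-1})$, put

$$
m_k(s)=\mathbb E_{X\sim p_{t_k}}\,\ell\big(t_k+s,\,X+su_k(X)\big),\qquad
\Lambda(u)^2=\max_{k}\ \max_{j\in\{3,4\}}\ \sup_{|s|\le h,\ t_k+s\ge0}|m_k^{(j)}(s)| .
$$

With $D$ the derivative in $(t,x)$ and $\|\cdot\|$ the operator norm, also put

$$
b(x)=1+\max_{1\le j\le4}\ \sup_{t\in[0,1],\ |x'-x|\le1}\|D^j\ell(t,x')\|,\qquad B=\sup_t\|b\|_{L^6(p_t)} .
$$

The number $B$ depends only on the path. If $|u_k|\le K_3$ and $hK_3\le1$, the chain rule gives $\Lambda(u)\le(1+K_3)^2\sqrt B$.

### 3.2 Log-weighted Shrinkage Paths

For $\alpha\in[0,1]$ and $\beta\in(0,1]$, the Log-weighted Shrinkage (LwS) path of Fan et al. is

$$
\ln\hat p_t(x)=(1-t)\ln p_0\big((1-\alpha t)x\big)+t\ln\hat p_1\Big(\frac{x}{\beta+(1-\beta)t}\Big).
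$$

**Proposition 3.2.**

(a) Suppose $p_0$ and $\hat p_1$ decay exponentially. Suppose their logarithms are $C^4$, with derivatives of orders $0$ to $4$ bounded by $A_0(1+|x|)^m$ for an integer $m\ge0$. Then every LwS path satisfies Assumption 3.1. For fixed $m$, the number $B$ is bounded by a polynomial in $A_0$, $1/\beta$ and $\sup_t\mathbb E_{p_t}(1+|X|)^{6(m+4)}$. For $K_1$-Lipschitz fields, $\Lambda(u)$ is bounded by a polynomial in these quantities, $K_1$ and $\max_k|u_k(0)|$.

(b) Let $p_0=\mathcal N(0,I_d)$ and $\hat p_1=e^Vp_0$, where $V\in C^4$ and $\|\nabla^jV\|\le A_0$ for $1\le j\le4$, with $A_0\ge1$. Take $\alpha=0$ and $\beta=1$. If $|u_k|\le K_3$, then $\Lambda(u)\le C\big(A_0^4+\sqrt{A_0}\,(1+K_3)^2\big)$ for an absolute constant $C$.

Part (a) covers Gaussian mixtures and the posteriors of sigmoid classification networks with Gaussian priors. Part (b) shows that $\Lambda$ need not grow with the dimension. The proof is in Appendix A.1.

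## 4. Theoretical Analysis

**Assumption 4.1.**

1. **Lipschitz field:** each $\phi_t^\theta$ is $K_1$-Lipschitz, where $K_1\ge1$ and $hK_1\le1/2$.
2. **Bounded field:** $|\phi_t^\theta|\le K_3$.
3. **Initial law:** $p_0$ has a finite Poincaré constant $\sigma_0^2$.

Condition 3 holds for every nondegenerate Gaussian. Let $\sigma_1^2\le\infty$ be the Poincaré constant of $p_1$, let $\mu_4=(\mathbb E_{p_1}|X-\mathbb EX|^4)^{1/4}$, and define

$$
\mathcal W(\eta)=40(\sigma_0+K_3)\,\eta+\min\big\{30\sigma_1\eta,\ 7\mu_4\sqrt\eta\big\}.
$$

**Theorem 4.2.** Let Assumptions 3.1 and 4.1 hold. For any $K_1$-Lipschitz fields $u_0,\dots,u_{n-1}$, put

$$
\delta^2=h\sum_k\mathbb E_{p_{t_k}}|\phi^\theta_{t_k}-u_k|^2,\qquad
\varepsilon=h\sum_k\sqrt{L_{t_k}(u_k)},\qquad
\eta=\varepsilon+h\big(2\sqrt d\,K_1^2+\Lambda(u)\big).
$$

If $\eta\le1/25$, then

$$
W_2(q_h,p_1)\le\delta\,\sqrt{\frac{4(e^{2K_1}-1)}{3K_1}}+\mathcal W(\eta). \tag{5}
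$$

For $u_k=\phi^\theta_{t_k}$ we also have $H(q_h,p_1)\le\eta$, with no restriction on $\eta$. In both statements, $d$ may be replaced by any almost-everywhere upper bound on the ranks of the Jacobians $\nabla u_k$.

The proof is in Appendix A.2. We discuss the two main choices of $u$ and the role of the target.

**The learned field.** Taking $u_k=\phi^\theta_{t_k}$ gives $\delta=0$ and proves (2). No exact Lipschitz field has to exist, and the network may be retrained from scratch at each step. The linear dependence on $\varepsilon$ cannot be improved: for $p_t=\mathcal N(t\varepsilon\sigma e_1,\sigma^2I)$ and $\phi^\theta=0$, the loss is $\varepsilon^2$ and the error is $\sigma\varepsilon$.

The networks of Fan et al. have one hidden layer, so their Jacobians have rank at most the width. For them, $d$ can be replaced by the width.

**An exact field.** Taking $u_k=\phi_{t_k}$ gives $\varepsilon=0$ and a direct counterpart of (1). The coefficient of $\delta$ is smaller than in (1). When $\sigma_1<\infty$, the discretization term is of first order and polynomial in $K_1$, and $K_2$ does not appear. Our $\delta^2$ is the Riemann sum of the time integral used in (1). This change is necessary once time regularity is dropped, because (4) reads the field only at grid times.

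**The target.** Under the hypotheses of (1), $p_1$ is an $e^{K_1}$-Lipschitz image of $p_0$, so $\sigma_1\le e^{K_1}\sigma_0$. Thus $\sigma_1/\sigma_0$ never exceeds the Grönwall factor, and it does not depend on the field. No isoperimetry is required at intermediate times. If well-separated modes make $\sigma_1$ large, the second entry of the minimum still gives the $\sqrt h$ rate of (1), now with a polynomial constant.

The bound (1) does not involve $d$, so one may ask whether the factor $\sqrt d$ is needed to remove the exponential. It is.

**Theorem 4.3.** There are absolute constants $c,C,d_0>0$ with the following property. Let $d\ge d_0$, $K\ge\ln^2d$ and $p_t\equiv\gamma=\mathcal N(0,I_d)$. There is a smooth exact field $\phi=\phi^\theta$ that is $CK$-Lipschitz in space and in time, is bounded by $C$, and satisfies

$$
c\sqrt d\,K^2\le\liminf_{h\to0}\frac{W_1(q_h,\gamma)}h\le\limsup_{h\to0}\frac{W_2(q_h,\gamma)}h\le C\sqrt d\,K^2 .
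$$

In this example $\varepsilon=\Lambda=0$ and $\sigma_0=\sigma_1=1$. The term $h\sqrt d\,K_1^2$ in (2) is therefore optimal up to an absolute constant. In particular, no bound $h\,d^{a}\operatorname{poly}(K_1,K_2,K_3)$ with $a<1/2$ holds, even for this path. The proof is in Appendix A.3.

A different step gives a higher order at the same regularity. Consider

$$
X_{k+1}=X_k+h\,\phi^\theta_{t_k+h/2}\Big(\frac{X_k+X_{k+1}}2\Big). \tag{6}
$$

**Theorem 4.4.** Let Assumptions 3.1 and 4.1 hold, and let $hK_3\le1$. Let $q_h'$ be the output law of (6) with $X_0\sim p_0$, and put

$$
\eta'=h\sum_k\sqrt{L_{t_k+h/2}\big(\phi^\theta_{t_k+h/2}\big)}+h^2\big(2dK_1+(1+K_3)B\big)^3 .
$$

Then $H(q_h',p_1)\le\eta'$. If $\eta'\le1/25$, then $W_2(q_h',p_1)\le\mathcal W(\eta')$. Solving each step by $O(K_1+\ln(1/h))$ fixed-point iterations adds at most $K_3h^2$ to the $W_2$ error.

This second-order accuracy holds for laws only. The worst-case trajectory error for Lipschitz fields is of first order, as the quadrature of a Lipschitz function already shows. The proof is in Appendix A.4.

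## 5. Conclusion

Along a smooth path, the Wasserstein error of PGPS is controlled by the training loss and the step size with no exponential in the Lipschitz constant. For Euler steps, the optimal coefficient of $h$ contributed by the field is $\sqrt d\,K_1^2$. Compared with Fan et al., we drop time regularity of the field and, in (2), every condition on an exact field. We add smoothness of the path and a Poincaré inequality for $p_0$. Section 2.1 shows that some condition on the path is necessary.

Like (1), our results concern population quantities and do not treat finite-particle training or Langevin adjustment. Theorem 4.3 concerns the limit $h\to0$. We do not claim that the dimension dependence in Theorem 4.4 is optimal.

## A. Proofs

### A.1 Proof of Proposition 3.2

(a) Suppose $p_0,\hat p_1\le Ce^{-c|x|}$. Since

$$(1-t)(1-\alpha t)+\frac t{\beta+(1-\beta)t}\ge(1-t)^2+t\ge\frac34,$$

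we have $\hat p_t\le Ce^{-3c|x|/4}$. For $0\le j\le4$, the chain rule gives

$$\|D^j\ln\hat p_t(x)\|\le C_mA_0\,\beta^{-m-8}(1+|x|)^{m+4}.$$

By dominated convergence, $Z_t$ is positive and $C^4$. This proves Assumption 3.1.

Each of the first four derivatives of $\ln Z_t$ is a universal polynomial in $p_t$-expectations of products of at most four factors $\partial_t^i\ln\hat p_t$. Together with the last display, this gives the bound on $B$. For $\Lambda$, use

$$|m_k^{(j)}(s)|\le\mathbb E\big[(1+|u_k(X)|)^4\,\|D^j\ell(t_k+s,X+su_k(X))\|\big]$$

and $|u_k(x)|\le|u_k(0)|+K_1|x|$.

(b) Normalize so that $\mathbb E_{p_0}V=0$. Then $Z_t\ge1$ by Jensen's inequality. Gaussian concentration gives

$$\mathbb E_{p_t}e^{\pm V}\le\mathbb E_{p_0}e^{(t\pm1)V}\le e^{2A_0^2},$$

so $\|V\|_{L^4(p_t)}\le CA_0^2$. The third and fourth derivatives of $\ln Z_t$ are cumulants of $V$ under $p_t$, and are therefore at most $CA_0^8$ in absolute value.

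The quadratic part of $\ell$ contributes nothing to $m_k^{(3)}$ or $m_k^{(4)}$. The term $tV$ contributes at most $5A_0(1+K_3)^4$. ∎

### A.2 Proof of Theorem 4.2

We first bound the one-step Hellinger errors, and then convert their sum into a Wasserstein bound.

Fix $t$ and a $K_1$-Lipschitz field $u$, and let $A=\nabla u$, which exists almost everywhere. Let $|s|\le h$ with $t+s\in[0,1]$. Since $hK_1\le1/2$, the map $S_s=\mathrm{id}+su$ is a bi-Lipschitz bijection of $\mathbb R^d$. By change of variables,

$$
\pi_s:=(S_s^{-1})_\#p_{t+s}=e^{F(s,\cdot)}p_t,\qquad
F(s,x)=\ell(t+s,S_sx)-\ell(t,x)+\ln\det(I+sA(x)). \tag{7}
$$

Moreover,

$$
\ln\det(I+sA)=\sum_{j\ge1}\frac{(-1)^{j-1}s^j}j\operatorname{tr}(A^j),\qquad|\operatorname{tr}(A^j)|\le\operatorname{rank}(A)\,K_1^j\le dK_1^j. \tag{8}
$$

This is the only place where $d$ enters the proof of Theorem 4.2, which justifies the statement about ranks.

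For almost every $x$, the function $F$ is $C^4$ in $s$, and $\partial_sF(0,\cdot)=r_t[u]$. Differentiating in $s$ never differentiates $A$.

**Lemma A.1.** With $\eta$ as in Theorem 4.2,

$$\sum_{k=0}^{n-1}H\big((\mathrm{id}+hu_k)_\#p_{t_k},\,p_{t_{k+1}}\big)\le\eta .$$

*Proof.* Apply (7) with $t=t_k$ and the field $u_k$. Write $L=L_{t_k}(u_k)$ and $\Lambda=\Lambda(u)$, and let $H_k$ be the $k$-th summand. Then $H_k=H(p_t,\pi_h)$. Define

$$\mathcal D(s)=\mathrm{KL}(p_t\|\pi_s)=m_k(0)-m_k(s)-\mathbb E_{p_t}\ln\det(I+sA)\ \ge0,$$

so that $H_k^2\le\mathcal D(h)$.

We have $|S_sx|\ge|x|/2-h|u_k(0)|$. Hence the densities $\pi_s$ decay exponentially, uniformly in $s$, while the $s$-derivatives of $F$ grow polynomially. We may therefore differentiate $\mathbb E_{p_t}e^{F(s)}=1$ twice at $s=0$, from the right if $k=0$. This gives the classical Bartlett identities

$$\mathbb E_{p_t}\partial_sF(0)=0,\qquad \mathbb E_{p_t}\partial_s^2F(0)=-L .$$

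Since $\mathcal D=-\mathbb E_{p_t}F$, we obtain $\mathcal D(0)=\mathcal D'(0)=0$ and $\mathcal D''(0)=L$.

Let $k\ge1$. Then $\mathcal D(-h)$ is defined and nonnegative, and adding it cancels the cubic term. Taylor's formula for $m_k$ and the series (8) give

$$
\begin{aligned}
\mathcal D(h)\le\mathcal D(h)+\mathcal D(-h)
&\le Lh^2+\frac{\Lambda^2h^4}{12}+d\sum_{j\ge2}\frac{(hK_1)^{2j}}j\\
&\le Lh^2+h^4\Big(\frac{\Lambda^2}{12}+\frac23dK_1^4\Big).
\end{aligned}
$$

Thus $H_k\le h\sqrt L+h^2(\Lambda/2+\sqrt d\,K_1^2)$.

For $k=0$, the one-sided expansion gives

$$\mathcal D(h)\le\frac{Lh^2}2+h^3\Big(\frac{\Lambda^2}6+\frac23dK_1^3\Big).$$

Since $h\le1\le K_1$, it follows that $H_0\le h\sqrt L+h(\Lambda/2+\sqrt d\,K_1^2)$. Summing over $k$ proves the lemma. ∎

The next lemma moves the mass of a small set of starting points into its complement and leaves all other points fixed.

**Lemma A.2.** Let $E$ be a Borel set with $p_0(E)=m\le1/8$. There is a pair $(X,X')$ with $X\sim p_0$ such that:

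- $X'=X$ whenever $X\notin E$;
- $\mathbb E|X-X'|^2\le24\sigma_0^2m$;
- $\operatorname{Law}(X')=(1_{E^c}+\nu)p_0$ for a function $0\le\nu\le1_{E^c}$ with $\mathbb E_{p_0}\nu=m$.

*Proof.* Let $\rho=2\sigma_0$, and write $G^\rho=\{x:\operatorname{dist}(x,G)\le\rho\}$. We first claim that

$$p_0(G^\rho)\ge2p_0(G)\quad\text{for every Borel set }G\text{ with }p_0(G)\le1/8 .$$

The argument is that of Gromov and Milman (1983). Suppose the claim fails, and let $f=(1-\operatorname{dist}(\cdot,G)/\rho)_+$. By Cauchy–Schwarz, $(\mathbb Ef)^2\le p_0(G^\rho)\,\mathbb Ef^2\le\frac14\mathbb Ef^2$. Hence

$$\tfrac34p_0(G)\le\operatorname{Var}_{p_0}f\le\sigma_0^2\rho^{-2}\,p_0(G^\rho\setminus G)<\tfrac14p_0(G),$$

a contradiction.

We use the following form of the theorem of Strassen (1965). Suppose finite measures $\lambda_1,\lambda_2$ on $\mathbb R^d$ satisfy $\lambda_1(G)\le\lambda_2(G^\rho)$ for all closed $G$. Then some measure on $\{|x-y|\le\rho\}$ has first marginal $\lambda_1$ and second marginal at most $\lambda_2$. This follows from the equal-mass version by giving $\lambda_1$ an isolated atom that carries the missing mass and may be coupled to any point.

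By the claim, the theorem applies to $\lambda_1=p_0|_E$ and $\lambda_2=p_0/2$. We obtain a Markov kernel $P$ with jumps of length at most $\rho$ and $(p_0|_E)P\le p_0/2$.

Start from $X\sim p_0$ and apply $P$ until the chain lies outside $E$. Let $\tau$ be the number of jumps and $X'$ the final point. By induction, for $j\ge1$ the law of the $j$-th point on the event $\{\tau\ge j\}$ is at most $2^{-j}p_0$. Therefore $\mathbb P(\tau>j)\le2^{-j}m$ for $j\ge0$, and the law of $X'$ on $\{\tau\ge1\}$ is at most $\sum_{j\ge1}2^{-j}p_0|_{E^c}=p_0|_{E^c}$. Finally,

$$\mathbb E|X-X'|^2\le\rho^2\,\mathbb E\tau^2\le4\sigma_0^2m\sum_{j\ge0}(2j+1)2^{-j}=24\sigma_0^2m. \qquad∎$$

**Lemma A.3.** Let $R_0,\dots,R_{n-1}$ be bi-Lipschitz bijections of $\mathbb R^d$ with

$$\sum_kH\big((R_k)_\#p_{t_k},p_{t_{k+1}}\big)\le\eta\le1/25 .$$

Put $T_0=\mathrm{id}$ and $T_{k+1}=R_k\circ T_k$. Let $T$ be a Borel map with $|Tx-x|\le K_3$ for all $x$. Then there is a random variable $X'$ such that $\operatorname{Law}(T_kX')\le\frac83p_{t_k}$ for all $k$, and

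$$W_2(T_\#p_0,p_1)\le\|TX'-T_nX'\|_{L^2}+\mathcal W(\eta).$$

*Proof.* Define $w_k>0$ by $w_kp_0=(T_k^{-1})_\#p_{t_k}$, so that $w_0=1$. By invariance of $H$ under $T_{k+1}$,

$$\|\sqrt{w_{k+1}}-\sqrt{w_k}\|_{L^2(p_0)}=H\big((R_k)_\#p_{t_k},p_{t_{k+1}}\big).$$

Minkowski's inequality then gives

$$\Big\|\max_k|\sqrt{w_k}-1|\Big\|_{L^2(p_0)}\le\eta. \tag{9}$$

Let $E=\{\max_k|\sqrt{w_k}-1|>1/8\}$. By Chebyshev's inequality, $m=p_0(E)\le64\eta^2\le1/8$. Take $(X,X')$ from Lemma A.2.

Outside $E$ we have $w_k\ge49/64>3/4$. Hence $\operatorname{Law}(X')\le2\cdot1_{E^c}\,p_0\le\frac83w_kp_0$. Pushing forward by $T_k$ gives the first assertion.

The map $T$ moves every point by at most $K_3$, and $X\ne X'$ with probability at most $m$. Therefore

$$\|TX-TX'\|_{L^2}\le(\sqrt{24}\,\sigma_0+2K_3)\sqrt m\le40(\sigma_0+K_3)\eta. \tag{10}$$

Let $\mu=\operatorname{Law}(T_nX')$. By invariance of $\chi^2$ and by (9), with all norms in $L^2(p_0)$,

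$$
\begin{aligned}
\sqrt{\chi^2(\mu\,|\,p_1)}=\Big\|\frac{1_{E^c}+\nu-w_n}{\sqrt{w_n}}\Big\|
&\le\Big\|1_{E^c}\frac{1-w_n}{\sqrt{w_n}}\Big\|+\Big\|\frac\nu{\sqrt{w_n}}\Big\|+\|1_E\sqrt{w_n}\|\\
&\le\frac{15}7\eta+\frac87\sqrt m+(\sqrt m+\eta)\le21\eta .
\end{aligned}
$$

The first inequality in (3) gives $W_2(\mu,p_1)\le30\sigma_1\eta$. The second, with $x_0$ the mean of $p_1$ and Cauchy–Schwarz, gives $W_2^2(\mu,p_1)\le42\mu_4^2\eta$. Combine these bounds with (10) by the triangle inequality. ∎

*Proof of Theorem 4.2.* Let $T_k^\theta$ be the map $X_0\mapsto X_k$ of (4). By Lemma A.1, we may apply Lemma A.3 with $R_k=\mathrm{id}+hu_k$ and $T=T_n^\theta$.

Put $e_k=\|T_k^\theta X'-T_kX'\|_{L^2}$. Then $e_0=0$, and the domination of $\operatorname{Law}(T_kX')$ gives

$$e_{k+1}\le(1+hK_1)e_k+h\sqrt{8/3}\;\|\phi^\theta_{t_k}-u_k\|_{L^2(p_{t_k})}.$$

By Cauchy–Schwarz,

$$e_n^2\le\frac83\,\delta^2\,h\sum_{j=0}^{n-1}e^{2K_1jh}\le\frac{4(e^{2K_1}-1)}{3K_1}\,\delta^2 .$$

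This proves (5). If $u_k=\phi^\theta_{t_k}$, then $H(q_h,p_1)=\|\sqrt{w_n}-1\|_{L^2(p_0)}$. This is at most $\eta$ by (9), whose proof did not use $\eta\le1/25$. ∎

### A.3 Proof of Theorem 4.3

In this subsection $\mathbb E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $\gamma$, and $c,C$ are absolute positive constants. All fields and observables are smooth and bounded, with bounded derivatives. We write $e^{sw}$ for the flow of a field $w$, and $\|\cdot\|_F$ for the Frobenius norm.

Let $\mathcal Sw=\nabla\cdot w-x\cdot w$. Then

$$\langle g,\mathcal Sw\rangle=-\mathbb E[\nabla g\cdot w],\qquad \mathcal S(gw)=g\,\mathcal Sw+w\cdot\nabla g .$$

For the constant path, $r_t[w]=\mathcal Sw$. If $\mathcal Sw=0$, the flow of $w$ preserves $\gamma$. In that case, differentiating $\nabla\cdot w=x\cdot w$ along $w$ gives

$$Q[w]:=\mathcal S\big((\nabla w)w\big)=\operatorname{tr}\big((\nabla w)^2\big)+|w|^2. \tag{11}$$

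**Lemma A.4.** Suppose $\mathcal S\phi_t=0$ for all $t$. Let $\Phi_{t\to t'}$ be the flow of $\phi$, and put $g_t=g\circ\Phi_{t\to1}$. Then

$$\lim_{h\to0}\frac1h\int g\,d(q_h-\gamma)=\frac12\int_0^1\langle g_t,Q[\phi_t]\rangle\,dt .$$

*Proof.* Let $a_t=\partial_t\phi_t+(\nabla\phi_t)\phi_t$. Then $\Phi_{t\to t+h}(x)=x+h\phi_t(x)+\frac{h^2}2a_t(x)+O(h^3)$. Since $g_t=g_{t+h}\circ\Phi_{t\to t+h}$,

$$g_{t+h}(x+h\phi_t(x))-g_t(x)=-\tfrac{h^2}2\nabla g_t(x)\cdot a_t(x)+O(h^3).$$

The remainders depend on $\phi$ and $g$ but are uniform in $(t,x)$.

Sum this identity along the Euler trajectory. That trajectory stays within $O(h)$ of the exact one, whose law is $\gamma$ at all times. The limit is therefore

$$-\frac12\int_0^1\mathbb E[\nabla g_t\cdot a_t]\,dt=\frac12\int_0^1\langle g_t,\mathcal Sa_t\rangle\,dt .$$

Finally, $\mathcal S\partial_t\phi_t=0$. ∎

The field has three stages. The first creates small Euler errors in about $d/2$ independent planes. The second transfers their normalized sum to a rapidly oscillating function of four other coordinates. The third turns that oscillation into a function with Lipschitz constant $O(1)$.

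Put $M=\lfloor(d-4)/2\rfloor$. Write $x=(y_1,\dots,y_M,z)$ with $y_i\in\mathbb R^2$ and $z=(r_1e^{i\vartheta_1},r_2e^{i\vartheta_2})\in\mathbb C^2$. If $d$ is odd, the remaining coordinate does not move. Choose $N=2^J$ with $K\sqrt M\le N<2K\sqrt M$. Since $K\ge\ln^2d$, we have $J^2\le CK$. Taking $d_0$ large makes $M$, $N$ and $K$ large.

**Step 1: the planar field.** Fix a nonzero $\chi\in C_c^\infty(\mathbb R^2)$. For $y=(y^1,y^2)$, let

$$\psi(y)=N^{-2}\chi(y)\sin(Ny^1)\sin(Ny^2),\qquad v=\nabla^\perp\psi-\psi\,y^\perp .$$

With $\gamma_2$ the planar Gaussian, $\gamma_2v=\nabla^\perp(\gamma_2\psi)$, so $\mathcal Sv=0$. Put $a=(\nabla v)v$ and $\varrho=\mathcal Sa=Q[v]$. For $0\le j\le2$,

$$\|\nabla^jv\|+\|\nabla^ja\|\le CN^{j-1},\qquad\|\nabla^j\varrho\|\le CN^j .$$

We have $\mathbb E\varrho=0$. By (11),

$$\varrho=\chi^2\big(\cos2Ny^1+\cos2Ny^2\big)+O(1/N),$$

so $\mathbb E\varrho^2\ge c$ by the Riemann–Lebesgue lemma. Define

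$$\mathbf v=(v(y_1),\dots,v(y_M),0),\qquad f=M^{-1/2}\sum_i\varrho(y_i).$$

Then $\mathcal S\mathbf v=0$, $|\mathbf v|\le C/K$, $\|\nabla\mathbf v\|\le C$ and $Q[\mathbf v]=\sqrt M\,f$. Also $|\nabla f|\le CN$. By independence, $\mathbb Ef=0$, $\mathbb Ef^2\ge c$ and $\mathbb Ef^4\le C$.

The summands of $f\circ e^{s\mathbf v}-f$ are independent and centered, and $|v\cdot\nabla\varrho|\le C$. Hence

$$\|f\circ e^{s\mathbf v}-f\|_2=\|\varrho\circ e^{sv}-\varrho\|_2\le C|s|. \tag{12}$$

**Step 2: the transfer field.** Fix a nonzero smooth function $\omega(r_1,r_2)\in[0,1]$ supported in $(1,2)^2$. Let $i(j)=1$ for even $j$ and $i(j)=2$ for odd $j$. Define

$$G_j(z)=\omega\cos(2^j\vartheta_{i(j)}),\qquad Z=N^{-1}\omega\sin(N\vartheta_{i(J)})\,\partial_{\vartheta_{i(J)}} .$$

Rotations preserve $\gamma$, so $\mathcal S(g\,\partial_\vartheta)=\partial_\vartheta g$. Thus $\mathcal SZ=G_J$. For $0\le j\le2$ we have $\|\nabla^jZ\|\le CN^{j-1}$ and $\|\nabla^jG_J\|\le CN^j$.

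Let $Y_0=M^{-1/2}(a(y_1),\dots,a(y_M),0)$. Then $\mathcal SY_0=f$, $|Y_0|\le C/N$ and $\|\nabla Y_0\|_F\le C$. The function

$$Y_0\cdot\nabla f=M^{-1}\sum_i(a\cdot\nabla\varrho)(y_i)$$

is bounded by $C$, and its gradient is bounded by $CN$.

Since $f$ is not bounded uniformly in $M$, we truncate. Fix a smooth $\xi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put

$$Y=\xi(f/R)\,Y_0,\qquad\tilde f=\mathcal SY=\xi(f/R)f+R^{-1}\xi'(f/R)\,Y_0\cdot\nabla f .$$

For a large absolute constant $R$,

$$\langle f,\tilde f\rangle\ge\mathbb Ef^2-R^{-2}\mathbb Ef^4-CR^{-1}\mathbb E|f|\ge c .$$

With this $R$ fixed, $|\tilde f|\le C$, $|\nabla\tilde f|\le CN$, $|Y|\le C/N$ and $\|\nabla Y\|_F\le C$.

Now set

$$U=G_J\,Y-\tilde f\,Z .$$

The objects $Y,\tilde f$ involve only the $y$ coordinates, and $Z,G_J$ involve only $z$. Hence $\mathcal SU=G_J\tilde f-\tilde fG_J=0$. The bounds above give $|U|\le C/N$ and $\|\nabla U\|_F\le C$.

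Let $I(s)=\langle f,G_J\circ e^{sU}\rangle$. We have $U\cdot\nabla G_J=-\tilde f\,Z\cdot\nabla G_J$. Independence and integration by parts give

$$I(0)=0,\qquad I'(0)=\langle f,\tilde f\rangle\,\mathbb EG_J^2\ge c .$$

The gradient of $\tilde f\,Z\cdot\nabla G_J$ is bounded by $CN$. Therefore

$$|I''(s)|\le\mathbb E|f|\,\sup|U\cdot\nabla(U\cdot\nabla G_J)|\le C .$$

It follows that there are absolute constants $s_0,c_0>0$ with

$$\langle f,\,G_J\circ e^{s_0U}\rangle\ge3c_0. \tag{13}$$

**Step 3: the shears.** Let $\kappa\in(0,1)$ be a small absolute constant, chosen in Step 4, and put $\lambda=\kappa/J$. Take a smooth $2\pi$-periodic function $\varsigma$ with

$$\varsigma(\vartheta)=\vartheta\ \text{ for }|\vartheta|\le\pi(1-\lambda),\qquad|\varsigma|\le\pi,\qquad|\varsigma'|\le C/\lambda .$$

Fix a smooth $\tilde\omega(r_1,r_2)$ that equals $1$ on $[1,2]^2$ and is supported in $(1/2,3)^2$. For $0\le j<J$, write $\vartheta=\vartheta_{i(j)}$ and $\vartheta'=\vartheta_{i(j+1)}$, and define the fields

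$$P_j=2^{-j}\,\tilde\omega\,\varsigma(2^{j+1}\vartheta')\,\partial_\vartheta,\qquad P_j'=-2^{-j-1}\,\tilde\omega\,\varsigma(2^j\vartheta)\,\partial_{\vartheta'} .$$

Both are annihilated by $\mathcal S$, are bounded by $C2^{-j}$, and are $(C/\lambda)$-Lipschitz. Their flows preserve the radii.

The angles are uniform under $\gamma$, and $\varsigma$ equals the identity modulo $2\pi$ outside a fraction $\lambda$ of the circle. So each of the identities

$$G_j\circ e^{P_j}=\omega\cos(2^j\vartheta+2^{j+1}\vartheta'),\qquad\big[\omega\cos(2^j\vartheta+2^{j+1}\vartheta')\big]\circ e^{P_j'}=G_{j+1}$$

holds outside a set of probability $\lambda$. Let

$$\Psi=e^{P_0}\circ e^{P_0'}\circ\cdots\circ e^{P_{J-1}}\circ e^{P_{J-1}'} .$$

All factors preserve $\gamma$. Hence $G_0\circ\Psi=G_J$ outside a set of probability $2J\lambda=2\kappa$, and

$$\|G_0\circ\Psi-G_J\|_2\le\sqrt{8\kappa}. \tag{14}$$

**Step 4: assembly.** Fix a smooth $\zeta\ge0$ supported in $(0,1)$ with integral $1$. To *run* a field $w$ on an interval $[t_*,t_*+\Delta]$ means to set $\phi_t=\Delta^{-1}\zeta((t-t_*)/\Delta)\,w$ there. The resulting flow map is $e^w$. Define $\phi$ as follows.

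- On $[0,1/3]$, let $\phi_t=\dot\tau(t)\,\mathbf v$, where $\tau(t)=\kappa\,\zeta(3t)\sin(Kt/\kappa)$.
- On $[1/3,2/3]$, run $s_0U$.
- Starting at time $2/3$, run $P_{J-1}',P_{J-1},\dots,P_0',P_0$ in this order. Each of $P_j,P_j'$ gets time $\Delta_j=(2^{-j}+1/J)/24$. This takes time at most $1/4$. Afterwards let $\phi_t=0$.

The field $\phi$ is smooth and exact. Take $g=G_0$, which is $C$-Lipschitz and bounded by $1$. Then $g_{1/3}=G_0\circ\Psi\circ e^{s_0U}$, and $g_t=g_{1/3}\circ e^{-\tau(t)\mathbf v}$ for $t\le1/3$. For such $t$, (12)–(14) give

$$\langle g_t,f\rangle=\langle g_{1/3},\,f\circ e^{\tau(t)\mathbf v}\rangle\ge3c_0-C\sqrt\kappa-C\kappa .$$

These constants do not depend on $\kappa$. Fix $\kappa$ so that the right-hand side is at least $c_0$.

We next check the size and regularity of $\phi$.

- In the first stage, $|\dot\tau|\le CK$ and $|\ddot\tau|\le CK^2$. So $|\phi|\le C$, and $\|\nabla\phi\|$ and $|\partial_t\phi|$ are at most $CK$.
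- In the second stage, all three quantities are at most $C$.
- In the third stage, $|\phi|\le C2^{-j}/\Delta_j\le C$, $\|\nabla\phi\|\le C/(\lambda\Delta_j)\le CJ^2\le CK$, and $|\partial_t\phi|\le C2^{-j}/\Delta_j^2\le CJ\le CK$.

For $t\le1/3$ we have $Q[\phi_t]=\dot\tau^2\sqrt M\,f$, and $\int_0^{1/3}\dot\tau^2\,dt\ge cK^2$ because $K$ is large. For $t\ge1/3$ we have $\|\nabla\phi_t\|_F\le CK$, since $\|\nabla U\|_F\le C$ and the shears involve only four coordinates. By (11), $|Q[\phi_t]|\le CK^2$ there. Consequently, for $d\ge d_0$,

$$\int_0^1\langle g_t,Q[\phi_t]\rangle\,dt\ge c\sqrt M\,K^2-CK^2\ge c'\sqrt d\,K^2 .$$

Since $g$ is $C$-Lipschitz, Lemma A.4 gives the lower bound on $W_1$.

For the upper bound, $\ell$ is quadratic in $x$ and independent of $t$, so $\Lambda=0$. Apply Theorem 4.2 with $u_k=\phi_{t_k}$ and $\sigma_0=\sigma_1=1$. ∎

### A.4 Proof of Theorem 4.4

Use (7) with $t=t_k+h/2$, $u=\phi_t^\theta$ and $s=h/2$. The step (6) is the bi-Lipschitz bijection $R_k=S_s\circ S_{-s}^{-1}$. Writing $F_\pm=F(\pm s,\cdot)$, invariance of $H$ gives

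$$H\big((R_k)_\#p_{t_k},p_{t_{k+1}}\big)=H(\pi_{-s},\pi_s)=\|e^{F_+/2}-e^{F_-/2}\|_{L^2(p_t)} .$$

We have the pointwise bound

$$\big(e^{F_+/2}-e^{F_-/2}\big)^2\le(F_+-F_-)^2+e^{F_+}F_+^6+e^{F_-}F_-^6. \tag{15}$$

Indeed, if $\max F_\pm\le1$, the mean value theorem bounds the left side by the first term. Otherwise the left side is at most $e^{\max F_\pm}$, which is at most one of the last two terms.

Let $\Gamma=2dK_1+(1+K_3)B$. On $[-s,s]$,

$$|\partial_s^3F(\cdot,x)|\le(1+K_3)^3b(x)+16dK_1^3,$$

and the right side has $L^2(p_t)$ norm at most $2\Gamma^3$. The quadratic terms cancel in $F_+-F_-$, so

$$\|F_+-F_-\|_{L^2(p_t)}\le h\sqrt{L_t(u)}+\tfrac23s^3\Gamma^3 .$$

By (7) and (8), we also have

$$|F_\pm(x)|\le s\big[(1+K_3)\,b(S_{\pm s}x)+2dK_1\big].$$

Under $\pi_{\pm s}=e^{F_\pm}p_t$, the point $S_{\pm s}x$ has law $p_{t\pm s}$. Therefore $\mathbb E_{p_t}[e^{F_\pm}F_\pm^6]\le(s\Gamma)^6$. By (15), the one-step Hellinger error is at most

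$$h\sqrt{L_t(u)}+\big(\tfrac23+\sqrt2\big)s^3\Gamma^3\le h\sqrt{L_t(u)}+h^3\Gamma^3 .$$

These errors sum to at most $\eta'$. The Hellinger bound now follows from (9). Each step moves points by at most $hK_3$, so the Wasserstein bound follows from Lemma A.3 with $T=T_n$.

It remains to account for solving (6). The midpoint is the fixed point of $y\mapsto X_k+su(y)$, a contraction with factor at most $1/4$. Perform $j$ iterations from $y=X_k$ and output $2y-X_k$. The error in one step is at most $4^{-j}hK_3$. Each $R_k$ has Lipschitz constant at most $(1+sK_1)/(1-sK_1)\le e^{2hK_1}$, so the final error is at most $4^{-j}K_3e^{2K_1}$. This is at most $K_3h^2$ once $j\ge2K_1+2\ln(1/h)$. ∎
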